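# Viscosity splitting in Hilbert spaces beyond contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A viscosity splitting algorithm of Zhang converges strongly to a common solution of a fixed point problem and a monotone inclusion when its viscosity mapping $f$ is a contraction. We replace the contraction by any continuous $f$ of linear growth such that $I-f$ is quadratically coercive and of class $(S)_+$. The operator $I-f$ need not be monotone. Under weaker restrictions on the control sequences, the iterates are relatively compact in norm. When vanishing errors in $f$ are admitted, their possible cluster sets are exactly the internally chain transitive sets of a projected dynamical system on the solution set. This gives a necessary and sufficient condition for all such sequences to converge strongly. As an application, we obtain strong convergence to a stationary point for almost every linear perturbation of a smooth selection criterion that satisfies the growth conditions and is strongly convex up to a compact quadratic term.

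**Keywords:** viscosity approximation; zero point; fixed point; nonmonotone variational inequality; chain transitive set

## 1 Introduction; preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The mapping $S:C\to C$ is nonexpansive, with fixed point set $F(S)$. The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C,$$
where $\alpha>0$. The operator $B$ is maximal monotone on $H$, with $\mathrm{Dom}(B)\subset C$ and resolvents $J_r=(I+rB)^{-1}$. We assume that the closed convex set
$$\Omega=F(S)\cap(A+B)^{-1}(0)$$
is nonempty.

Splitting methods go back to Lions and Mercier [1] and Passty [2], and viscosity approximation of fixed points to Moudafi [3]. Zhang [4] combined them in the process $x_1\in C$,
$$\begin{cases}y_n=\alpha_nu_n+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{r_n}(y_n-r_nAy_n),\end{cases}\tag{1.1}$$
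where $u_n=f(x_n)$ for a contraction $f:C\to C$. Theorem 2.1 of [4] assumes
$$\begin{gathered}\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad 0<\liminf\beta_n\le\limsup\beta_n<1,\\ 0<\inf r_n\le\sup r_n<2\alpha,\quad\sum|r_{n+1}-r_n|<\infty.\end{gathered}\tag{1.2}$$
It concludes that $\{x_n\}$ converges strongly to the unique solution of
$$\bar x\in\Omega,\qquad\langle f(\bar x)-\bar x,p-\bar x\rangle\le0,\quad\forall p\in\Omega.\tag{1.3}$$

Restrictions such as (1.2) can be relaxed. The theory of strongly quasi-nonexpansive sequences [5, 6] dispenses with bounded variation. For a closely related scheme, Sulaver [7] allows $r_n\to0$ when $\alpha_n=o(r_n^2)$ and shows that the exponent is sharp.

The hypothesis on $f$ has been extended to Meir–Keeler contractions [8], to Lipschitz strongly monotone $I-f$ [9] and, under further assumptions, to nonexpansive $f$ [10]. In all these cases $I-f$ is monotone. The closest nonmonotone results known to us are finite-dimensional. Iiduka [11] imposes conditions on the generated sequence. Mathkar and Borkar [12] derive a limiting differential equation under regularity assumptions on the unperturbed iteration.

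We study (1.1) without monotonicity of $I-f$, and without any compactness assumption or error bound for $S$, $A$, $B$ or $\Omega$. For $f:C\to C$, put $G=I-f$ and consider two conditions.

**(F1)** $f$ is continuous, and there are $\delta,M>0$ such that, for all $x\in C$,
$$\|f(x)\|\le M(1+\|x\|),\qquad\langle Gx,x\rangle\ge\delta\|x\|^2-M.$$

**(F2)** $G$ is of Browder's class $(S)_+$ [13]: if $v_k\in C$, $v_k\rightharpoonup w$ and $\limsup\langle Gv_k,v_k-w\rangle\le0$, then $v_k\to w$.

Condition (F1) reduces to continuity when $C$ is bounded, and (F2) is automatic in finite dimensions. Both hold if $f=f_1+f_2$, where $f_1$ is a $\beta$-contraction and $f_2$ is continuous with relatively compact range. Indeed, in that case $v_k\rightharpoonup w$ implies $\langle Gv_k,v_k-w\rangle\ge(1-\beta)\|v_k-w\|^2+o(1)$.

We call $\{x_n\}$ a *run* if it satisfies (1.1) with $u_n\in C$ and $\|u_n-f(x_n)\|\to0$. The run is *exact* if $u_n=f(x_n)$. Its *cluster set* is the set of its subsequential norm limits.

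Runs will be compared with the projected dynamical system (see [14])
$$\langle\xi'(t)+G\xi(t),\xi(t)-p\rangle\le0,\quad\forall p\in\Omega.\tag{1.4}$$
A *trajectory* is a locally Lipschitz map $\xi$ from a nondegenerate interval into $\Omega$ that satisfies (1.4) for almost every $t$.

Following [15], a nonempty compact set $L\subset\Omega$ is *internally chain transitive* if it has the following property. For all $p,q\in L$ and $\varepsilon,T>0$, there are trajectories $\xi_i:[0,T_i]\to L$, $1\le i\le N$, with $T_i\ge T$ and
$$\|\xi_1(0)-p\|<\varepsilon,\qquad\|\xi_i(T_i)-\xi_{i+1}(0)\|<\varepsilon\quad(i<N),\qquad\|\xi_N(T_N)-q\|<\varepsilon.$$
In particular, $\{\bar x\}$ is internally chain transitive exactly when $\bar x$ solves (1.3).

Comparison with a differential equation is a classical method in stochastic approximation [16]. The description of limit sets by chain transitivity, its converse and the associated Lyapunov argument are due to Benaïm and Hirsch [17] and Benaïm, Hofbauer and Sorin [15]. That theory starts from a relatively compact approximate trajectory. Our main task is to show that (1.1) produces one.

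We need four lemmas.

**Lemma 1.1** [18] *If $R:C\to C$ is nonexpansive, $v_k\in C$, $v_k\rightharpoonup w$ and $v_k-Rv_k\to0$, then $Rw=w$.*

**Lemma 1.2** [19] *For every $\rho>0$ there are a nonexpansive $R:\ell^2\to\ell^2$ with $R0=0$ and a sequence satisfying $\zeta_{n+1}=\frac12(\zeta_n+R\zeta_n)$ such that $\zeta_n\rightharpoonup0$ and $\|\zeta_n\|\to\rho$.*

Genel and Lindenstrauss construct such an iteration, not convergent in norm, on a bounded closed convex set. It converges weakly to a fixed point, and its distance to that point is nonincreasing [18]. The form above follows by composing with the metric projection, translating and rescaling.

**Lemma 1.3** (area formula [20]) *If $\Theta:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $U$ is a ball, then*
$$\int_{\mathbb R^d}\#\bigl(U\cap\Theta^{-1}(w)\bigr)\,dw=\int_U|\det\Theta'(z)|\,dz<\infty.$$

The last lemma uses the standard integral formulation of evolution inequalities [21].

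**Lemma 1.4** *Let $X,g:[0,\infty)\to H$ be piecewise continuous, with $g$ bounded. Suppose that $X$ has relatively compact range and that its limit points as $t\to\infty$ lie in $\Omega$. Suppose also that, for all $p\in\Omega$ and $T>0$,*
$$\|X(t)-p\|^2\le\|X(s)-p\|^2-2\int_s^t\langle g,X-p\rangle+o(1)\tag{1.5}$$
*as $s\to\infty$, uniformly for $t\in[s,s+T]$.*

*Then every sequence $\tau_k\to\infty$ has a subsequence along which $X(\tau_k+\cdot)$ converges locally uniformly to a continuous $\xi:\mathbb R\to\Omega$. If, along that subsequence, $g(\tau_k+\cdot)$ converges locally uniformly to a continuous $\gamma$, then $\xi$ is Lipschitz and, for almost every $t$,*
$$\langle\xi'(t)+\gamma(t),\xi(t)-p\rangle\le0,\quad\forall p\in\Omega.$$

*Proof* Let $s_k\to\infty$ and $0\le s_k'-s_k\to0$. If $X(s_k)\to p$ along a subsequence, then $p\in\Omega$, and (1.5) gives $X(s_k')\to p$. By compactness, $X(s_k')-X(s_k)\to0$. Thus, for each $\varepsilon>0$, there is $h>0$ such that $\|X(t)-X(s)\|\le\varepsilon$ for all large $s,t$ with $|t-s|\le h$.

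Choose a subsequence along which $X(\tau_k+t)$ converges for every rational $t$. The preceding estimate extends this to locally uniform convergence to a continuous $\xi:\mathbb R\to\Omega$. Under the additional hypothesis, (1.5) yields
$$\|\xi(t)-p\|^2\le\|\xi(s)-p\|^2-2\int_s^t\langle\gamma,\xi-p\rangle,\qquad s\le t,\ p\in\Omega.\tag{1.6}$$
Take $p=\xi(s)$ and put $m=\max_{[s,t]}\|\xi-\xi(s)\|$. Then $m^2\le2m(t-s)\sup\|g\|$. So $\xi$ is Lipschitz, and hence differentiable almost everywhere. Differentiating (1.6) finishes the proof. □

## 2 Main results

**Theorem 2.1** *Let $S$, $A$, $B$ and $\Omega\ne\emptyset$ be as in Section 1, and let $f:C\to C$ satisfy (F1) and (F2). Let $\alpha_n,\beta_n\in(0,1)$ and $r_n\in(0,2\alpha)$ satisfy:*

(a) $\alpha_n\to0$ *and* $\sum(1-\beta_n)\alpha_n=\infty$;

(b) $\alpha_n/\beta_n\to0$, *unless* $S=I$;

(c) $\alpha_n/\bigl(r_n^2(2\alpha-r_n)\bigr)\to0$.

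*Then the following statements hold.*

(i) *Every run is relatively compact in norm. Its cluster set is a connected, internally chain transitive subset of $\Omega$.*

(ii) *For every internally chain transitive set $L$ and every $x_1\in C$, some run starting at $x_1$ has cluster set $L$.*

(iii) *All runs converge strongly if and only if every internally chain transitive set is a singleton. The limit of any convergent run solves (1.3).*

*Proof* Put
$$a_n=(1-\beta_n)\alpha_n,\qquad t_n=\sum_{j<n}a_j,\qquad g_n=x_n-u_n,\qquad z_n=J_{r_n}(y_n-r_nAy_n).$$
Then $a_n\to0$ and $t_n\to\infty$. In Steps 1–3, $\{u_n\}$ is an arbitrary sequence in $C$.

*Step 1. A basic inequality.* Fix $p\in\Omega$ and put $b_n=Ay_n-Ap$. Since $J_{r_n}$ is firmly nonexpansive and $p=J_{r_n}(p-r_nAp)$,
$$\begin{aligned}\|z_n-p\|^2&\le\|y_n-p\|^2-r_n(2\alpha-r_n)\|b_n\|^2-\|y_n-z_n-r_nb_n\|^2\\&\le\|y_n-p\|^2-\Bigl(1-\frac{r_n}{2\alpha}\Bigr)\|y_n-z_n\|^2.\end{aligned}$$
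The second line follows by applying the Cauchy–Schwarz inequality to $\|y_n-z_n\|\le\|y_n-z_n-r_nb_n\|+r_n\|b_n\|$. Moreover,
$$\|x_{n+1}-p\|^2\le\beta_n\|x_n-p\|^2+(1-\beta_n)\|z_n-p\|^2-\beta_n(1-\beta_n)\|x_n-Sz_n\|^2.$$
Substituting $y_n=x_n-\alpha_ng_n$, we obtain
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a_n\Bigl(2\langle g_n,x_n-p\rangle+\frac{\Delta_n}{\alpha_n}\Bigr)+a_n\alpha_n\|g_n\|^2,\tag{2.1}$$
where
$$\Delta_n=\beta_n\|x_n-Sz_n\|^2+\Bigl(1-\frac{r_n}{2\alpha}\Bigr)\|y_n-z_n\|^2.$$

*Step 2. Suppose that $\{x_n\}$ and $\{u_n\}$ are bounded. If $\Delta_n=O(\alpha_n)$ and $x_n\rightharpoonup w$ along a subsequence, then $w\in\Omega$.*

Along this subsequence, $y_n-x_n\to0$, and (c) gives $(y_n-z_n)/r_n\to0$. In particular, $y_n-z_n\to0$ and $z_n\rightharpoonup w$. If $S\ne I$, then (b) gives $x_n-Sz_n\to0$, so $z_n-Sz_n\to0$. Thus $w\in F(S)$ by Lemma 1.1.

Next,
$$v_n:=\frac{y_n-z_n}{r_n}+Az_n-Ay_n\in(A+B)z_n,\qquad v_n\to0.$$
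Hence $z_n=J_\alpha(z_n-\alpha Az_n+\alpha v_n)$, which implies $z_n-J_\alpha(I-\alpha A)z_n\to0$. The mapping $J_\alpha(I-\alpha A)$ is nonexpansive, and its fixed point set is $(A+B)^{-1}(0)$. Lemma 1.1 now gives $w\in\Omega$.

*Step 3. Suppose that $\{x_n\}$ and $\{u_n\}$ are bounded and that, whenever $n_k\to\infty$,*
$$x_{n_k}\rightharpoonup w,\quad\limsup\langle g_{n_k},x_{n_k}-w\rangle\le0\quad\Longrightarrow\quad x_{n_k}\to w.\tag{2.2}$$
*Then $\{x_n\}$ is relatively compact and its cluster set lies in $\Omega$.*

The sequence lies in a closed ball of a separable closed subspace. The weak topology of this ball is compact and metrizable. Say that indices $n_k\to\infty$ *realize* the pair $\omega=(w,\ell)$ if $x_{n_k}\rightharpoonup w$ and $\|x_{n_k}\|^2\to\ell$. The realized pairs form a nonempty compact set, with the weak topology in the first coordinate. For such a pair, define
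$$d_\omega(p)=\lim_k\|x_{n_k}-p\|^2=\ell-2\langle w,p\rangle+\|p\|^2,\qquad D(\omega)=\inf_{p\in\Omega}d_\omega(p).$$
Since $d_\omega(p)=\ell-\|w\|^2+\|p-w\|^2$, the infimum is attained at $p_\omega=P_\Omega w$, and
$$d_\omega(p)\ge D(\omega)+\|p-p_\omega\|^2,\quad\forall p\in\Omega.\tag{2.3}$$

As an infimum of continuous functions, $D$ is upper semicontinuous. It therefore attains its maximum $D^*$ at a pair $\omega^*$. Let $n_k$ realize $\omega^*$, and put $p^*=p_{\omega^*}$. It suffices to show that $D^*=0$, because every realizing subsequence then converges in norm to a point of $\Omega$.

The points $p_\omega$ form a bounded set. By (2.1), there is $M_0$ such that, for all $\omega$,
$$\|x_n-p_\omega\|^2\le\|x_j-p_\omega\|^2+M_0(t_n-t_j),\qquad j\le n.$$
Fix $h>0$. Suppose that indices $j_k\le n_k$ realize a pair $\omega$ and satisfy $\limsup(t_{n_k}-t_{j_k})\le h$. The last inequality and (2.3) give
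$$D^*+\|p_\omega-p^*\|^2\le d_{\omega^*}(p_\omega)\le D(\omega)+M_0h.$$
Since $D(\omega)\le D^*$, it follows that
$$\|p_\omega-p^*\|^2\le M_0h,\qquad D(\omega)\ge D^*-M_0h.\tag{2.4}$$

Choose $m_k<n_k$ with $t_{n_k}-t_{m_k}\to h$. After passing to a subsequence, $m_k$ realizes a pair $\omega_0$. Put $p=p_{\omega_0}$. Summing (2.1), we get
$$\limsup_k\sum_{j=m_k}^{n_k-1}a_j\Bigl(2\langle g_j,x_j-p\rangle+\frac{\Delta_j}{\alpha_j}\Bigr)\le D(\omega_0)-d_{\omega^*}(p)\le0.$$
Let $j_k\in[m_k,n_k)$ minimize the expression in parentheses. The sum of the weights tends to $h>0$, so the upper limit of these minima is nonpositive. The inner products are bounded and $\Delta_j\ge0$. Consequently,
$$\Delta_{j_k}=O(\alpha_{j_k}),\qquad\limsup_k\langle g_{j_k},x_{j_k}-p\rangle\le0.$$

Pass to a further subsequence so that $j_k$ realizes a pair $\omega=(w,\ell)$. Step 2 gives $w\in\Omega$, hence $w=p_\omega$. Applying (2.4) to both $\omega$ and $\omega_0$, we find
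$$\begin{gathered}\|w-p^*\|\le\sqrt{M_0h},\qquad\lim_k\|x_{j_k}-p^*\|^2\ge D^*-M_0h,\\ \limsup_k\langle g_{j_k},x_{j_k}-p^*\rangle\le\sqrt{M_0h}\,\sup_n\|g_n\|.\end{gathered}$$
Carry out this construction for $h=1/i$, $i\ge1$. By metrizability, a diagonal choice gives indices $l_i\to\infty$ with
$$x_{l_i}\rightharpoonup p^*,\qquad\limsup_i\langle g_{l_i},x_{l_i}-p^*\rangle\le0,\qquad\liminf_i\|x_{l_i}-p^*\|^2\ge D^*.$$
Now (2.2) forces $D^*=0$.

*Step 4. Proof of* (i). Let $\{x_n\}$ be a run, so that $g_n-Gx_n\to0$. Fix $p\in\Omega$. By (F1), there is $M_1$ such that
$$\langle g_n,x_n-p\rangle\ge\tfrac\delta2\|x_n-p\|^2-M_1,\qquad\|g_n\|^2\le M_1(1+\|x_n-p\|^2).$$
Since $\alpha_n\to0$, (2.1) gives, for large $n$ and a constant $M_2$,
$$\|x_{n+1}-p\|^2\le\bigl(1-\tfrac\delta2a_n\bigr)\|x_n-p\|^2+M_2a_n.$$
Thus $\{x_n\}$ and $\{u_n\}$ are bounded. Condition (F2) implies (2.2). By Step 3, the run is relatively compact and its cluster set $L$ lies in $\Omega$.

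If $x_{n_k}\to p$, then (2.1) gives $x_{n_k+1}\to p$. Hence $x_{n+1}-x_n\to0$, and the compact set $L$ is connected.

Define $X(t)=x_n$ and $g(t)=g_n$ for $t_n\le t<t_{n+1}$. Summing (2.1) proves (1.5), since the endpoint errors and the terms $a_n\alpha_n\|g_n\|^2$ contribute $o(1)$ on intervals of bounded length. Also, $G$ is uniformly continuous on the compact closure of the run. Lemma 1.4 therefore yields:

> **(T)** Every sequence $\tau_k\to\infty$ has a subsequence along which $X(\tau_k+\cdot)$ converges locally uniformly to a trajectory $\xi:\mathbb R\to L$. In particular, such a trajectory passes through every point of $L$.

Let $p,q\in L$ and $\varepsilon,T>0$. By (T), for every sufficiently large $\tau$, some trajectory in $L$ is at distance less than $\varepsilon/2$ from $X(\tau+\cdot)$ on $[0,2T]$. Choose a large $\sigma$ and $\sigma'\ge\sigma+T$ with $\|X(\sigma)-p\|<\varepsilon/2$ and $\|X(\sigma')-q\|<\varepsilon/2$. Divide $[\sigma,\sigma']$ into intervals with lengths in $[T,2T]$. The approximating trajectories on these intervals form the required chain.

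*Step 5. Proof of* (ii). Choose a sequence $\{p_k\}\subset L$ each of whose tails is dense in $L$. Join $p_k$ to $p_{k+1}$ by a chain with $\varepsilon=1/k$ and $T=1$. Concatenate all the pieces to obtain a right-continuous map $Y:[0,\infty)\to L$.

The limit set of $Y$ is $L$. Its jumps are at least one time unit apart, and their sizes tend to zero. Integrating (1.4) on each piece shows that the pair $(Y,GY)$ satisfies (1.5).

Generate $\{x_n\}$ from $x_1$ by (1.1), with
$$u_n=f(Y(t_n)).$$
These points lie in the compact set $f(L)\subset C$. For $p\in\Omega$,
$$\|x_{n+1}-p\|\le(1-a_n)\|x_n-p\|+a_n\|u_n-p\|,$$
so $\{x_n\}$ is bounded. If $x_{n_k}\rightharpoonup w$, compactness of $f(L)$ gives
$$\langle g_{n_k},x_{n_k}-w\rangle=\|x_{n_k}-w\|^2+o(1).$$
Thus (2.2) holds and Step 3 applies. The step functions $X$ and $g$, defined as in Step 4, satisfy the hypotheses of Lemma 1.4.

Given $\tau_k\to\infty$, pass to a subsequence along which $X(\tau_k+\cdot)\to\xi$ and $Y(\tau_k+\cdot)\to\eta$ locally uniformly. Since $a_n\to0$ and $\eta$ is continuous, $g(\tau_k+\cdot)\to\xi-f(\eta)$ locally uniformly. Lemma 1.4 gives, almost everywhere on $\mathbb R$,
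$$\langle\xi'+\xi-f(\eta),\xi-\eta\rangle\le0,\qquad\langle\eta'+\eta-f(\eta),\eta-\xi\rangle\le0.$$
Adding these inequalities shows that $e^{2t}\|\xi(t)-\eta(t)\|^2$ is nonincreasing. It tends to zero as $t\to-\infty$, because both curves are bounded. Hence $\xi=\eta$.

It follows that $X(t)-Y(t)\to0$. In particular, $x_n-Y(t_n)\to0$, and uniform continuity of $f$ on compact sets gives $u_n-f(x_n)\to0$. So $\{x_n\}$ is a run, and its cluster set is $L$.

Finally, (iii) follows from (i), (ii) and the description of internally chain transitive singletons in Section 1. □

The criterion in (iii) involves only $\Omega$ and the restriction of $f$ to $\Omega$. It can be checked by the Lyapunov argument of [15].

**Corollary 2.2** *Assume the hypotheses of Theorem 2.1. Let $V:\Omega\to\mathbb R$ be continuous and nonincreasing along trajectories. Let $E\subset\Omega$ contain every trajectory along which $V$ is constant. If $V(E)$ has empty interior, then the cluster set $L$ of any run lies in $E$, and $V$ is constant on $L$.*

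*Proof* Suppose that $V$ is not constant on $L$. Choose $c\notin V(E)$ with $\min_LV<c<\max_LV$, and put $\nu(t)=V(P_\Omega X(t))$.

For large $\tau$, the inequality $\nu(\tau)\le c$ implies $\nu(\tau+1)\le c$. Otherwise (T) would give a trajectory with $V(\xi(0))\le c\le V(\xi(1))$. Then $V\circ\xi=c$ on $[0,1]$, contrary to $c\notin V(E)$.

Since $\min_LV<c$, there is consequently a $\tau$ with $\nu(\tau+j)\le c$ for all integers $j\ge0$. By (T), each point of $L$ has the form $\xi(s)$, where $0\le s\le1$ and $V(\xi(0))\le c$. Hence $\max_LV\le c$, a contradiction. So $V$ is constant on $L$, and the last assertion of (T) gives $L\subset E$. □

**Corollary 2.3** *Assume the hypotheses of Theorem 2.1 and one of the following:*

(i) *some $\bar x\in\Omega$ satisfies $\langle Gp,p-\bar x\rangle>0$ for all $p\in\Omega\setminus\{\bar x\}$;*

(ii) *the restriction of $f$ to $\Omega$ is a contraction;*

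(iii) *$\Omega$ is affine, and $P_\Omega f:\Omega\to\Omega$ is a contraction for some equivalent norm.*

*Then (1.3) has a unique solution, and every run converges strongly to it.*

*Proof* In case (i), put $V(p)=\|p-\bar x\|^2$. Along trajectories, $(V\circ\xi)'\le-2\langle G\xi,\xi-\bar x\rangle$. Corollary 2.2 applies with $E=\{\bar x\}$. The limit $\bar x$ solves (1.3), and the strict inequality excludes any other solution.

In case (ii), let $\beta$ be the contraction constant and let $\bar x=P_\Omega f(\bar x)$. Then $\langle Gp,p-\bar x\rangle\ge(1-\beta)\|p-\bar x\|^2$ on $\Omega$, so (i) holds.

In case (iii), the fixed point $\bar x$ of $P_\Omega f$ is the unique solution of (1.3), and (1.4) reads $\xi'+\xi=P_\Omega f(\xi)$. A trajectory $\xi:\mathbb R\to L$ therefore satisfies
$$\xi(t)-\bar x=\int_{-\infty}^te^{s-t}\bigl(P_\Omega f(\xi(s))-\bar x\bigr)\,ds.$$
Taking suprema in the equivalent norm gives $\xi\equiv\bar x$. By (T), $L=\{\bar x\}$. □

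We turn to nonconvex selection criteria. If $G=\nabla\varphi$ on $\Omega$, then the solutions of (1.3) are the stationary points of $\varphi$ on $\Omega$.

**Corollary 2.4** *Assume the hypotheses of Theorem 2.1, and let $G=\nabla\varphi$ on $\Omega$ for some $\varphi\in C^1(H)$. Let $E$ be the solution set of (1.3). With $a_k=(1-\beta_k)\alpha_k$, every run satisfies*
$$\frac{\sum_{k\le n}a_k\|x_k-P_\Omega f(x_k)\|^2}{\sum_{k\le n}a_k}\to0.\tag{2.5}$$
*If $\varphi(E)$ has empty interior, all its cluster points lie in $E$. If $E$ is at most countable, it converges strongly to a point of $E$.*

*Proof* Take $p=\xi(t\pm h)$ in (1.4), divide by $h$ and let $h\downarrow0$. This gives $(\varphi\circ\xi)'=-\|\xi'\|^2$ almost everywhere. A trajectory on which $\varphi$ is constant is thus constant, and lies in $E$. The last two assertions follow from Corollary 2.2, because a nonempty connected subset of $H$ that is at most countable is a singleton.

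Inequality (1.4) also says that $\xi=P_\Omega(f(\xi)-\xi')$, so $\|\xi-P_\Omega f(\xi)\|\le\|\xi'\|$. By (T), for every $T>0$,
$$\limsup_{\tau\to\infty}\int_\tau^{\tau+T}\|X-P_\Omega f(X)\|^2\le\max_L\varphi-\min_L\varphi.$$
The upper limit of the quotient in (2.5) is therefore at most $(\max_L\varphi-\min_L\varphi)/T$. Let $T\to\infty$. □

Linear perturbations are a classical way to remove degeneracy [22]. In the next theorem they give convergence with no regularity assumption on the convex set $\Omega$.

**Theorem 2.5** *Let $C=H$, let $S$, $A$, $B$ be as in Section 1, and assume* (a)–(c). *Let $\varphi\in C^1(H)$ be such that $f=I-\nabla\varphi$ satisfies (F1). Suppose that*
$$\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge c\|x-y\|^2-\|K(x-y)\|^2,\quad\forall x,y\in H,\tag{2.6}$$
*where $c>0$ and $K$ is a compact linear operator from $H$ into a Hilbert space.*

*Then there is a finite-dimensional subspace $W$, depending only on $c$ and $K$, with the following property. For every $v_0\in H$ and Lebesgue-almost every $v\in v_0+W$, the function $\varphi-\langle v,\cdot\rangle$ has finitely many stationary points on $\Omega$, and every run for $f+v$ converges strongly to one of them.*

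*Proof* The mapping $f+v$ satisfies (F1). It satisfies (F2) by (2.6), since $K$ takes weakly convergent sequences to norm convergent ones. By Corollary 2.4, only finiteness remains to be proved.

Choose a nonzero orthogonal projection $\Pi$ of finite rank with $\|K(I-\Pi)\|^2\le c/4$. Put $W=\Pi H$ and $\mu=2\|K\|^2$. Then
$$\|Kx\|^2\le\mu\|\Pi x\|^2+\tfrac c2\|x\|^2,$$
so $\psi=\varphi+\frac\mu2\|\Pi\cdot\|^2$ is $\frac c2$-strongly convex. Let $Q(b)$ be the minimizer of $\psi-\langle b,\cdot\rangle$ over $\Omega$. The mapping $Q$ is $\frac2c$-Lipschitz.

Let $v=v_0+w$ with $w\in W$, and let $p$ be a stationary point of $\varphi-\langle v,\cdot\rangle$ on $\Omega$. The optimality condition for $Q$ gives $p=Q(v_0+z)$, where $z=w+\mu\Pi p\in W$. Hence
$$\Theta(z):=z-\mu\Pi Q(v_0+z)=w.$$
The mapping $\Theta:W\to W$ is Lipschitz. By Lemma 1.3, for almost every $w$ the set $\Theta^{-1}(w)$ has finitely many points in each ball.

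Fix $p_0\in\Omega$. Every stationary point satisfies $\langle\nabla\varphi(p)-v,p-p_0\rangle\le0$, so these points form a bounded set by (F1). The corresponding points $z$ form a bounded subset of $\Theta^{-1}(w)$, which is finite for almost every $w$. Since $z$ determines $p$, the proof is complete. □

The next result shows that (F2) cannot be weakened within a natural class of mappings.

**Theorem 2.6** *Let $C=H$. Let $f$ satisfy (F1) and be uniformly continuous on bounded sets. If (F2) fails, then there are a nonexpansive $S$ with fixed points and control sequences satisfying (1.2) such that, with $A=B=0$, some run has no norm convergent subsequence.*

*Proof* After translating the origin and passing to a subsequence, we have points $v_k\rightharpoonup0$ with $\inf\|v_k\|>0$ and $\limsup\langle Gv_k,v_k\rangle\le0$.

If $\langle Gv_k,v_k\rangle<0$, then (F1) and continuity provide $s_k>1$ with $\langle G(s_kv_k),s_kv_k\rangle=0$. In that case replace $v_k$ by $s_kv_k$. The factors are bounded, because $\|s_kv_k\|^2\le M/\delta$. We may therefore assume that
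$$v_k\rightharpoonup0,\qquad\|v_k\|\to\rho>0,\qquad\langle Gv_k,v_k\rangle\to0,\qquad Gv_k\rightharpoonup b.$$

Gram–Schmidt orthogonalization along a subsequence gives orthonormal vectors $e_k\perp b$ with $v_k-\rho e_k\to0$. The numbers $\langle Gv_k,e_j\rangle$ tend to zero when either index tends to infinity and the other is fixed. Passing to a further subsequence, we arrange that
$$|\langle Gv_k,e_j\rangle|\le2^{-\max\{j,k\}},\qquad j\ne k.$$
Let $Z$ be the closed span of these $e_k$. Then
$$\|P_ZGv_k\|^2\le\langle Gv_k,e_k\rangle^2+k4^{-k}\to0.$$

Take $R$ and $\{\zeta_n\}$ from Lemma 1.2. Choose increasing indices $n_k$ and orthonormal vectors $e_k'\in\ell^2$ with $\zeta_{n_k}-\rho e_k'\to0$. The systems $\{e_{2k}'\}$ and $\{e_{2k}\}$ have infinite-dimensional orthogonal complements in $\ell^2$ and $Z$, respectively. So we may identify $\ell^2$ with $Z$ by a unitary map taking $e'_{2k}$ to $e_{2k}$. Then $\zeta_{n_{2k}}-v_{2k}\to0$, and uniform continuity gives $P_ZG\zeta_{n_{2k}}\to0$.

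Set $S=RP_Z$, $\beta_n=\frac12$, $r_n=\alpha=1$ and
$$(\alpha_n,u_n)=\begin{cases}\bigl(\frac1{k+1},\ f(\zeta_n)+P_ZG\zeta_n\bigr),&n=n_{2k},\\ \bigl(2^{-n},\ f(\zeta_n)\bigr),&\text{otherwise}.\end{cases}$$
Then $S0=0$, (1.2) holds, and $P_Z(u_n-\zeta_n)=0$ whenever $n=n_{2k}$. Generate $\{x_n\}$ by (1.1). Since
$$P_Zy_n-\zeta_n=(1-\alpha_n)P_Z(x_n-\zeta_n)+\alpha_nP_Z(u_n-\zeta_n),$$
we have
$$\|x_{n+1}-\zeta_{n+1}\|\le(1-\alpha_n/2)\|x_n-\zeta_n\|+O(2^{-n}).$$
Iterating from index $m$ and using $\sum\alpha_n=\infty$ gives $\limsup_n\|x_n-\zeta_n\|=O(2^{-m})$. Thus $x_n-\zeta_n\to0$.

By uniform continuity, $u_n-f(x_n)\to0$, so $\{x_n\}$ is a run. It converges weakly to zero while $\|x_n\|\to\rho>0$. Hence no subsequence converges in norm. □

We can now identify, within this class, the mappings for which the conclusion of [4, Theorem 2.1] holds for all data and all runs.

**Corollary 2.7** *Let $C=H$. Let $f$ satisfy (F1) and be uniformly continuous on bounded sets. The following are equivalent.*

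(i) *For all $S$, $A$, $B$ as in Section 1 and all control sequences satisfying* (a)–(c), *problem (1.3) has a unique solution and every run converges strongly to it.*

(ii) *$G$ is of class $(S)_+$ and is strictly pseudomonotone: if $x\ne y$ and $\langle Gx,y-x\rangle\ge0$, then $\langle Gy,y-x\rangle>0$.*

*Proof* Assume (i). Theorem 2.6 gives (F2). If strict pseudomonotonicity failed for $x,y$, both points would solve (1.3) on $\Omega=[x,y]$. This set arises from $S=P_{[x,y]}$ and $A=B=0$, contradicting uniqueness.

Assume (ii), and fix $p_0\in\Omega$. For each finite set $N\subset\Omega$ containing $p_0$, Brouwer's theorem gives a point $q=P_{\operatorname{conv}N}f(q)$. Since $\langle Gq,q-p_0\rangle\le0$, condition (F1) gives $\|q\|\le M_3$ with $M_3$ independent of $N$. Pseudomonotonicity gives $\langle Gp,p-q\rangle\ge0$ for $p\in N$. Thus the weakly compact sets
$$\{q\in\Omega:\|q\|\le M_3,\ \langle Gp,p-q\rangle\ge0\},\qquad p\in\Omega,$$
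have the finite intersection property, and so have a common point $\bar x$. Replacing $p$ by $\bar x+s(p-\bar x)$ and letting $s\downarrow0$ shows that $\bar x$ solves (1.3). Strict pseudomonotonicity now gives the hypothesis of Corollary 2.3(i). □

**Remark 2.8** We compare these results with earlier work and comment on their scope.

(i) Contractions satisfy (F1) and (F2), and (1.2) implies (a)–(c). Corollary 2.3(ii) therefore contains [4, Theorem 2.1]. With $S=I$, it also contains [4, Theorem 2.4].

(ii) Unlike [3, 4, 6–10], Theorems 2.1 and 2.5 do not require $I-f$ to be monotone, even on $\Omega$.

(iii) The scale $r_n^2$ in (c) and its use in Step 2 are as in [7]. Selecting indices at which the descent term is small is an idea of Maingé [23]. Those arguments measure the distance to a known solution. Step 3 instead finds a reference point by maximizing $D$.

(iv) As in [7], (b) and (c) need only hold outside a set of indices on which $\sum a_n<\infty$. Deleting these indices from the sum in Step 3 increases its upper bound by only $o(1)$.

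(v) The words "almost every" cannot be removed from Theorem 2.5. Take $H=\Omega=\mathbb R$, $v=0$ and $\varphi=\frac12\operatorname{dist}(\cdot,[0,1])^2$. The interval $[0,1]$ is internally chain transitive, so some run does not converge.

## 3 Applications

We first consider variational inequalities. Put
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

**Theorem 3.1** *Let $S$ and $A$ be as in Section 1, with $\Omega=F(S)\cap VI(C,A)\ne\emptyset$. Let $f:C\to C$ be the sum of a contraction and a continuous mapping with relatively compact range. Assume* (a)–(c), *take $x_1\in C$, and set*
$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C(y_n-r_nAy_n).\end{cases}$$
*Then $\{x_n\}$ is relatively compact and $\operatorname{dist}(x_n,\Omega)\to0$. If $f$ is a contraction on $\Omega$, then $\{x_n\}$ converges strongly to the unique solution of (1.3).*

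*Proof* Take for $B$ the normal cone operator of $C$. Then $J_r=P_C$ and $(A+B)^{-1}(0)=VI(C,A)$. Apply Theorem 2.1(i) and Corollary 2.3(ii). □

Next we select among the solutions of a convex minimization problem by means of a possibly nonconvex criterion.

**Theorem 3.2** *Let $h_1:H\to\mathbb R$ be convex with $\frac1\alpha$-Lipschitz gradient. Let $h_2$ be proper, convex and lower semicontinuous, and suppose that $\Omega=\operatorname{argmin}(h_1+h_2)\ne\emptyset$. Let $\varphi$ and $W$ be as in Theorem 2.5, and assume* (a) *and* (c). *For almost every $v\in W$ and every $x_1\in H$, the sequence*
$$\begin{cases}y_n=x_n-\alpha_n(\nabla\varphi(x_n)-v),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)(I+r_n\partial h_2)^{-1}(y_n-r_n\nabla h_1(y_n))\end{cases}$$
*converges strongly to a stationary point of $\varphi-\langle v,\cdot\rangle$ on $\Omega$.*

*Proof* By the Baillon–Haddad theorem [18], $\nabla h_1$ is $\alpha$-inverse-strongly monotone. Apply Theorem 2.5 with $S=I$, $A=\nabla h_1$ and $B=\partial h_2$. □

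For example, let $U\subset\mathbb R^d$ be a bounded domain. Give $H=H_0^1(U)$ the norm $\|\nabla x\|_{L^2}$, and consider the multiwell energy
$$\varphi(x)=\int_U\Bigl(\tfrac12|\nabla x|^2+\kappa(1-\cos x)\Bigr),\qquad\kappa>0,$$
which is nonconvex for large $\kappa$. The mapping $f=I-\nabla\varphi$ is given by $\langle f(x),y\rangle=-\kappa\int_Uy\sin x$. It is bounded and Lipschitz, so (F1) holds. Inequality (2.6) holds with $c=1$ and $K$ equal to $\sqrt\kappa$ times the compact embedding of $H$ into $L^2(U)$. Theorem 3.2 therefore applies for every $\kappa$, even when the underlying convex problem is ill-posed.

## 4 Conclusions

The contraction hypothesis in the viscosity splitting algorithm serves three purposes: it bounds the iterates, makes them relatively compact, and selects a limit. Conditions (F1) and (F2) suffice for the first two. Under them, selection is governed by the projected system (1.4), which depends only on the solution set and the values of $f$ there. All convergence statements apply in particular to the exact algorithm. The converse statements concern runs with vanishing errors, and we do not claim them for exact runs alone. In the nonconvex case, the limit is shown to be stationary, but it need not be a minimizer.
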